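# A single ordering transition in the sparse random active path model of deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random active path model describes a deep network of diluted binary synapses as a spin system whose interactions are input–output paths. Its weights form several populations with different degrees. We ask whether these populations order at once or through a cascade of transitions. We solve the model at any fixed depth and positive temperature, in the limit of large proportional widths at fixed mean degrees. The key result is that the cavity equation has at most one nonzero solution on nonnegative magnetizations that can compete with the paramagnet. Consequently all populations order together, and neither the order parameter nor a first derivative of the free energy jumps inside the ordered phase. The transition is continuous for two hidden layers and of first order for three or more. The ordered phase is a ferromagnet up to a gauge transformation, and each hidden weight matrix has exactly one macroscopic singular value.

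## I. Introduction

The output of a deep network of rectified linear units is a sum, over active paths, of products of weights. This decomposition connects deep learning with multi-spin models of statistical physics [1]. Huang and Goudarzi [2] used it to study how a network tolerates the removal of synapses. In their random active path (RAP) model, the weights are binary spins and every active path is an interaction. Using the cavity method and simulations for two hidden layers, they reported a first-order transition between a paramagnet and a spin glass.

A distinctive feature of the model is that each layer of weights has its own mean degree. This suggests a question that does not seem to have been asked. As synapses are removed, is order lost in one step, or can a network with unequal layers pass through several ordered phases? The answer is not automatic. The order parameter is a list of probability distributions, and cavity calculations for other ferromagnets with higher-order interactions do find successive transitions [3].

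We answer the question in the limit of large proportional widths at fixed depth and fixed mean degrees. For all such architectures and all positive temperatures, only the zero solution and the largest solution of the cavity equation can determine the free energy. There is thus a single ordering transition, beyond which the free energy is continuously differentiable. It is of first order exactly when there are at least three hidden layers. In this limit, the network studied in Ref. [2] has a continuous transition, and its ordered phase is not a spin glass.

The closest earlier work concerns diluted ferromagnets. Franz *et al.* [4] predicted a first-order transition for three-spin interactions by the replica method. For pair interactions, the critical point on trees was found by Lyons [5], and the free energy on locally tree-like graphs by Dembo and Montanari [6]. The latter proof uses the Griffiths–Hurst–Sherman concavity inequality, which is not available for larger interactions. For those, Ruozzi [7] proved that the Bethe partition function is a lower bound. Barbier, Chan and Macris [8] proved concentration of overlaps and left the free energy formula open. Ziyin and Ueda [9] found a similar dependence of the order of a transition on depth, in the loss of regularized linear networks.

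Two things are needed beyond these works. The main one is a uniqueness theorem for a cavity map that is not concave. The other is a treatment of the path geometry, in which interacting weights must share neurons.

Section II defines the model and states the results, and Sec. III discusses them. The proofs are in the appendices.

## II. The model and its phase diagram

Consider an input layer of width $n_0$, followed by $k\ge2$ hidden layers of widths $n_1,\dots,n_k$ and one output unit. We take $n\to\infty$ with $n_l/n\to\gamma_l\in(0,\infty)$. For $1\le l\le k$, population $l$ consists of the synapses between layers $l-1$ and $l$. Each such synapse $e$ is present ($\chi_e=1$) independently with probability $q_l=1-p_l\in(0,1]$. Output synapses are kept, since deleting them only reduces the effective width $n_k$.

A path $a=(i_0,\dots,i_k)$ contains one synapse from each population, and is *intact* if all of them are present. Every path is independently switched on ($\eta_a=1$) with probability $rn^{1-k}$, where $r>0$. With $A_a=\eta_a\prod_{e\in a}\chi_e$ and inputs $v_i=\pm1$, the Hamiltonian is

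$$\mathcal H(\mathbf W)=-\sum_a A_a\,v_{i_0}W^{\rm out}_{i_k}\prod_{e\in a}W_e ,\tag{1}$$

where all weights are $\pm1$. The variant in which dilution is drawn separately for each path is included by setting $q_l=1$ and changing $r$.

There are asymptotically $\nu_ln^2$ weights in population $l$ and $\alpha n^2$ active paths, and population $l$ has mean degree $c_l$, where

$$\nu_l=q_l\gamma_{l-1}\gamma_l,\qquad \alpha=r\prod_{l=0}^k\gamma_l\prod_{l=1}^kq_l,\qquad c_l=\alpha/\nu_l .$$

We write $\nu=\sum_l\nu_l$ and $t=\tanh\beta\in(0,1)$. The control parameters are $(r,q_1,\dots,q_k,t)$. Gibbs averages are denoted by $\langle\cdot\rangle$.

The model is unfrustrated. Absorb $v_{i_0}$ into the weights of the first population and $W^{\rm out}_{i_k}$ into those of the last, and call the resulting spins $\sigma_e$. With $\sigma_S=\prod_{e\in S}\sigma_e$, Eq. (1) becomes the ferromagnet $\mathcal H=-\sum_aA_a\sigma_a$. Its interactions involve $k$ spins, although a path carries $k+1$ weights.

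To write the cavity equation, put $x\oplus x'=(x+x')/(1+xx')$. For a finite measure $\Lambda$ on $[0,t]$, let $x_1,x_2,\dots$ be the points of a Poisson process of intensity $\Lambda$, and define

$$m=\bigoplus_i x_i,\qquad V(\Lambda)=\mathbb E\ln\frac{\prod_i(1+x_i)+\prod_i(1-x_i)}2 ,\tag{2}$$

with $m=0$ if there are no points.

Given probability measures $\pi=(\pi_1,\dots,\pi_k)$ on $[0,1]$, take independent $m_l\sim\pi_l$ and set

$$\mu_l=\mathbb Em_l,\qquad P=\prod_lm_l,\qquad G=\mathbb E\ln(1+tP),\qquad \Lambda_l=c_l\,\mathrm{Law}\Big(t\prod_{j\ne l}m_j\Big).$$

Let $(T\pi)_l$ be the law of $m$ for the intensity $\Lambda_l$. The cavity equation and the Bethe functional are

$$\pi=T\pi,\qquad \mathcal B(\pi)=\sum_l\nu_lV(\Lambda_l)-(k-1)\alpha G .\tag{3}$$

The zero solution, $m_l\equiv0$, has $\mathcal B=0$. The map $T$ is weakly continuous and preserves stochastic order. Its iterates $\pi^{(d)}$, started from $m_l\equiv1$, therefore decrease to the largest solution $\pi^+$. Other solutions may exist, but our main result shows that they never matter.

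**Theorem 1.** *For every $k\ge2$ and all values of the parameters, any nonzero solution of Eq. (3) with $\mathcal B(\pi)\ge0$ equals $\pi^+$.*

The proof (Appendix A) assigns to each population an entropy cost $\theta_l$ and a response coefficient $\epsilon_l$. The condition $\mathcal B\ge0$ reads $\sum_l\theta_l\le1$. We show that it forces $\sum_l\epsilon_l/(1+\epsilon_l)<1$, and that $T$ then contracts between $\pi$ and $\pi^+$.

**Theorem 2.** *The partition function of Eq. (1) satisfies, in probability,*

$$n^{-2}\ln Z\to\nu\ln2+\alpha\ln\cosh\beta+\phi,\qquad \phi=\max\{0,\mathcal B(\pi^+)\}.\tag{4}$$

The free energy is thus obtained by iterating $T$ from a single initial condition. We call $\mathcal O=\{\phi>0\}$ the ordered phase.

**Theorem 3.** *The function $\phi$ is continuous and nondecreasing in each control parameter, and $\mathcal O=\{r>r_c\}$ for some $r_c=r_c(q_1,\dots,q_k,t)\in(0,\infty)$. On $\mathcal O$, every $\mu_l$ of $\pi^+$ is positive, $\pi^+$ is weakly continuous, and $\phi$ is continuously differentiable, with*

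$$r\,\partial_r\phi=\alpha G,\qquad q_l\,\partial_{q_l}\phi=\nu_lV(\Lambda_l),\qquad \partial_t\phi=\alpha\,\mathbb E\frac{P}{1+tP},\tag{5}$$

*all evaluated at $\pi^+$. Moreover:*

*(a) If $k=2$, then $\mathcal O=\{c_1c_2t^2>1\}$. The order parameter and the derivatives (5) tend to zero at the phase boundary.*

*(b) If $k\ge3$, then on $\mathcal O$*

$$\prod_l\mu_l\ge\Big(t^k\prod_lc_l\Big)^{-1/(k-2)},\tag{6}$$

*and all the derivatives (5) have positive limits at the phase boundary. The transition is of first order.*

In particular, progressive dilution of any populations takes the network out of $\mathcal O$ at most once, with no earlier jump.

For $k=2$ the system splits into independent pair ferromagnets, one for each unit of the first hidden layer. Part (a) is therefore what Refs. [5,6] lead one to expect. The parameters of Ref. [2] are width 100, activation probability $0.5\times0.1$ and $\beta=1$. They give $c_1=5$ and $c_2=5(1-p_1)$, so the critical dilution is

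$$p_1=1-\frac1{25\tanh^21}\approx0.931 .$$

Reference [2] reports a jump between $0.90$ and $0.91$. At that dilution each independent component has only about ten first-layer weights, so strong finite-size effects are plausible. No jump survives in the limit considered here.

We next describe the phases. Reversing all weights at one hidden unit leaves $\mathcal H$ unchanged, so $\langle W_e\rangle=0$ exactly, and gauge-invariant observables are needed. For two independent Gibbs samples $\sigma,\sigma'$ with the same disorder, define the path overlap

$$R=\frac1{\prod_l n_l\prod_lq_l}\sum_{a\ \rm intact}\sigma_a\sigma'_a .$$

Let $\mathbf W^l$ be the weight matrix of population $l$, with zeros at absent synapses.

**Theorem 4.** *The following limits hold in probability over the disorder and the Gibbs samples. If $r<r_c$, then $R\to0$. If $r>r_c$, then $R\to\prod_l\int m^2\,d\pi^+_l$, and the two largest singular values of $\mathbf W^l/\sqrt{n_{l-1}n_l}$ tend to $q_l\mu_l$ and $0$, respectively.*

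Away from the transition the overlap is therefore concentrated, and the ordered phase is marked by a rank-one component in every hidden weight matrix.

Finally, Ref. [2] raised the problem of large depth. When no population holds a sizable fraction of the weights, the free energy approaches that of a competition between the paramagnet and the ground state.

**Corollary 5.** *For all parameters,*

$$0\le\phi-\big[\alpha\ln(1+t)-\nu\ln2\big]_+\le3\max_l\nu_l .$$

*If all $\nu_l$ are equal, the upper bound can be replaced by $\nu(k-1)e^{2-k}$.*

## III. Discussion

Unequal widths and dilutions move the phase boundary of the sparse RAP model, but they cannot produce a second jump. The order of the transition depends only on depth. The output weights are absorbed by a gauge transformation, so the first-order regime begins one layer deeper than the number of weights on a path suggests.

Theorem 1 also applies outside this model. When all $c_l$ coincide, the symmetric solutions of Eq. (3) are the solutions of the ferromagnetic $k$-spin cavity equation with Poisson degrees. The theorem justifies, at every positive temperature, the usual practice of comparing only the largest solution with the paramagnet.

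Our results concern equilibrium. They leave room for metastable glassy states like those in Ref. [4], and we have not studied derivatives of $\phi$ beyond the first. The gauge transformation also relies on there being a single input pattern. Several patterns would introduce frustration, and would be a natural setting in which to look for an equilibrium spin glass.

## Appendix A: Uniqueness of the competing cavity solution

We use the Mecke formula and two other standard facts about functionals $H$ of a Poisson process [10]. If the intensity is differentiable in total variation, then

$$\frac{d}{d\tau}\mathbb EH=\int\dot\Lambda(dx)\,\mathbb E[H(\text{with }x\text{ added})-H].$$

For $0\le\psi\le1$ there is the tilting identity

$$\mathbb E_\Lambda\Big[H\prod_i\psi(x_i)\Big]=e^{-\int(1-\psi)d\Lambda}\,\mathbb E_{\psi\Lambda}H .$$

Throughout, $\Lambda$ is not concentrated at zero. Put $w=(1-x)/(1+x)$ and $z=(1-m)/(1+m)$, so that $z=\prod_iw_i$. Define

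$$\lambda_1=\int(1-w)\,d\Lambda,\qquad\lambda_2=\int(1-w^2)\,d\Lambda .$$

Then $\mathbb Ez=e^{-\lambda_1}$, $\mathbb Ez^2=e^{-\lambda_2}$ and $0<\lambda_1\le\lambda_2\le2\lambda_1$. Set

$$I=\int\mathbb E\ln(1+xm)\,\Lambda(dx),\qquad\theta=1-\frac VI,\qquad\epsilon=\frac{\lambda_2e^{-\lambda_1}}{1-e^{-\lambda_2}},\qquad\kappa=\frac\epsilon{1+\epsilon}.$$

We also need $\vartheta(\lambda)=1/\lambda-1/(e^\lambda-1)$, the mean of the density proportional to $e^{-\lambda s}$ on $[0,1]$. It decreases from $1/2$ to $0$ and satisfies $\vartheta'+\vartheta^2=(1-2\vartheta)/(e^\lambda-1)\ge0$. Together with $\coth u-1/u\le u/3$, this gives

$$|\vartheta'|\le\vartheta^2,\qquad\vartheta(\lambda)\ge\frac1{\lambda+2},\qquad\vartheta(\lambda)\ge\frac12-\frac\lambda{12}.\tag{A1}$$

### 1. The entropy cost

**Lemma A1.** *We have $\Theta\le\theta<1/2$, where $\Theta=\frac76\vartheta(\lambda_1)-\frac16\vartheta(\lambda_2)$.*

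*Proof.* Let $m_s$ correspond to the intensity $s\Lambda$, and put $g(s)=\int\mathbb E\ln(1+xm_s)\Lambda(dx)$. Adding a point $x$ multiplies the argument of the logarithm in Eq. (2) by $1+xm$. Hence $V=\int_0^1g$ and $I=g(1)$.

For $x>0$, the function $\ln(1+x\tanh X)$ is strictly concave on $X\ge0$. The points contribute additively to $X=\operatorname{artanh}m$, so differentiating twice gives $g''<0$. Since $g(0)=0$, we obtain $V>I/2$.

With $y=1-z$,

$$\ln(1+xm)=\sum_{j\ge1}\frac{1-(1-x)^j}{j2^j}\,y^j .$$

Thus $g(s)=\sum_jg_jM_j(s)$, where $M_j(s)=\mathbb Ey_s^j$, all $g_j\ge0$, and

$$\sum_jg_j=\int\ln(1+x)\,d\Lambda\le\int\tfrac34x(2-x)\,d\Lambda=6g_2 .$$

The inequality holds because the difference of the integrands is concave on $[0,1]$ and nonnegative at both ends. As $M_j(1)\le1-e^{-\lambda_1}$, it follows that $I\le6g_2(1-e^{-\lambda_2})$.

Mark each point independently with probability $1-w$. Given the points, $y$ is the probability that some point is marked. Hence $M_j/M_1$ is the mean of $y^{j-1}$ conditioned on that event. Under this conditioning, the unmarked points are Poisson with intensity $sw\Lambda$. Independently, the marked points are a zero-truncated Poisson$(s\lambda_1)$ number of independent points whose law does not depend on $s$. Both families increase stochastically with $s$, so $M_j/M_1$ is nondecreasing. Since $M_1(s)=1-e^{-s\lambda_1}$,

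$$\int_0^1M_j\le[1-\vartheta(\lambda_1)]M_j(1).$$

For $j=2$ we have $M_2(s)=2(1-e^{-s\lambda_1})-(1-e^{-s\lambda_2})$, and so exactly

$$\int_0^1M_2=[1-\vartheta(\lambda_1)]M_2(1)-(1-e^{-\lambda_2})[\vartheta(\lambda_1)-\vartheta(\lambda_2)].$$

Summing with weights $g_j$ and using the bound on $I$ gives $V\le(1-\Theta)I$. ∎

### 2. The response

For $b\in[0,1]$ let $f_b(m)=m/(1+bm)$. This family is preserved by both cavity operations:

$$f_b(um)=uf_{bu}(m),\qquad f_b(m\oplus x)-f_b(m)=\frac{1-m^2}{(1+bm)^2}\,f_{b\oplus m}(x).\tag{A2}$$

We say that a differentiable curve of measures $\Gamma_\tau$ has *speed at most* $\delta\ge0$ at $\tau$ if

$$\int f_b\,d\dot\Gamma_\tau\le\delta\int xf_b'(x)\,\Gamma_\tau(dx)\quad\text{for all }b\in[0,1].$$

This compares the motion with a rescaling of all magnetizations, in the spirit of Thompson's metric [11].

**Lemma A2.** *If $\Lambda$ has speed at most $\delta$, then the law of $m$ has speed at most $\epsilon\delta$. Moreover, $\epsilon$ does not increase when $\Lambda$ increases stochastically at fixed mass.*

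*Proof.* By the differentiation formula and Eq. (A2),

$$\frac d{d\tau}\mathbb Ef_b(m)\le\delta\int\mathbb E[x\,\partial_xf_b(m\oplus x)]\,\Lambda(dx).$$

Let $\omega(z)=[1+b+(1-b)z]^{-2}$, which is nonincreasing. Direct differentiation gives

$$mf_b'(m)=(1-z^2)\omega(z),\qquad x\,\partial_xf_b(m\oplus x)=z(1-w^2)\omega(zw).$$

Define $U(\Gamma)=\int(1-w^2)\,\mathbb E_\Gamma\,\omega(zw)\,\Lambda(dx)$, which is nondecreasing in the intensity $\Gamma$. By tilting, the derivative above is at most $\delta e^{-\lambda_1}U(w\Lambda)$.

Now give the points independent uniform times $s_i\in[0,1]$ and write

$$1-z^2=\sum_i(1-w_i^2)\prod_{j:\,s_j<s_i}w_j^2 .$$

The Mecke formula and tilting yield

$$\mathbb E[mf_b'(m)]=\int_0^1e^{-s\lambda_2}J(s)\,ds,\qquad J(s)=U\big((1-s+sw^2)\Lambda\big).$$

For $0\le u\le1/2$, the intensities at $s=\frac12+u,\ \frac12,\ \frac12-u$ increase by two equal increments, each of mass $u\lambda_2$. Restricting to the event that the first increment contributes no point shows that

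$$J(\tfrac12-u)-J(\tfrac12)\ge e^{-u\lambda_2}\big[J(\tfrac12)-J(\tfrac12+u)\big]\ge0 .$$

Pairing $s$ with $1-s$ therefore gives $\int_0^1e^{-s\lambda_2}[J(s)-J(\frac12)]\,ds\ge0$. Also $J(\frac12)\ge U(w\Lambda)$, because $(1+w^2)/2\ge w$. Hence

$$\mathbb E[mf_b'(m)]\ge\frac{1-e^{-\lambda_2}}{\lambda_2}\,U(w\Lambda),$$

which proves the first claim.

Under a stochastic increase at fixed mass, $0\le\Delta\lambda_2\le2\Delta\lambda_1$. The second claim follows from $d\ln\epsilon=-d\lambda_1+\vartheta(\lambda_2)\,d\lambda_2$ and $\vartheta\le1/2$. ∎

### 3. Comparing cost and response

Define

$$F(\theta)=\begin{cases}3\theta^2,&0\le\theta\le1/3,\\[2pt] \frac12-6(\frac12-\theta)_+^2,&\theta\ge1/3 .\end{cases}$$

The function $F$ is nondecreasing and continuously differentiable. The ratio $F(\theta)/\theta^2$ is nonincreasing, since on $[\frac13,\frac12]$ it equals $3-(3-1/\theta)^2$.

**Lemma A3.** *We have $\kappa<F(\Theta)$ whenever $0<\lambda_1\le\lambda_2\le2\lambda_1$.*

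*Proof.* Fix $\lambda=\lambda_1$. Since $\epsilon$ increases with $\lambda_2$, we have $\epsilon\le\lambda/\sinh\lambda<1$. Using Eq. (A1) and $\Theta\ge\vartheta(\lambda_2)$,

$$\partial_{\lambda_2}\ln\kappa\ge\frac{\vartheta(\lambda_2)}2,\qquad\partial_{\lambda_2}\ln F(\Theta)\le\frac{|\vartheta'(\lambda_2)|}{3\Theta}\le\frac{\vartheta(\lambda_2)}3 .$$

It is therefore enough to treat $\lambda_2=2\lambda$, where

$$\kappa=\frac\lambda{\lambda+\sinh\lambda},\qquad\Theta=\vartheta(\lambda)+\frac1{12\lambda}\Big(1-\frac\lambda{\sinh\lambda}\Big).$$

Put $u=\lambda^2$, and note that $\sinh\lambda/\lambda\ge1+u/6+u^2/120$.

Suppose first that $\lambda\le20/9$, so $u<5$. Then

$$1-\frac\lambda{\sinh\lambda}\ge\frac{u(20+u)}{120+20u+u^2}\ge\frac u{10},$$

and Eq. (A1) gives $\Theta\ge\frac12-\frac{3\lambda}{40}\ge\frac13$. Consequently

$$\kappa\le\frac12-\frac{u(20+u)}{2(240+20u+u^2)}<\frac12-\frac{27u}{800}\le F(\Theta).$$

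The middle inequality is equivalent to $27u^2+140u<1520$, which holds for $u<5$.

Now suppose that $\lambda\ge20/9$. Then $\sinh\lambda>2\lambda$ and $\kappa<1/3$, so it suffices to prove $\lambda^2\kappa<3(\lambda\Theta)^2$. We have

$$\lambda\Theta\ge\frac{25}{24}-\frac\lambda{e^\lambda-1},\qquad\frac1{\lambda^2\kappa}\ge D(u):=\frac2u+\frac16+\frac u{120}+\frac{u^2}{5040}.$$

The first bound increases with $\lambda$, and $D$ decreases on $(0,9]$. For every $u>0$, the inequality $u^2\ge24u-144$ and the arithmetic–geometric mean inequality give

$$D(u)\ge\frac{29}{210}+2\sqrt{\frac{11}{420}}>0.461 .$$

Using endpoint values, and this last bound in the final row, completes the proof:

| Range of $\lambda$ | $\lambda^2\kappa$ is below | $3(\lambda\Theta)^2$ is above |
|---|---|---|
| $[20/9,\,2.4]$ | 1.76 | 1.78 |
| $[2.4,\,2.6]$ | 1.90 | 1.93 |
| $[2.6,\,2.8]$ | 2.01 | 2.08 |
| $[2.8,\,\infty)$ | 2.17 | 2.22 |

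∎

**Lemma A4.** *If $\theta_l\in[0,\frac12]$ and $\sum_l\theta_l\le1$, then $\sum_lF(\theta_l)\le1$.*

*Proof.* At most two of the $\theta_l$ exceed $1/3$. If none does, use $F(\theta)\le\theta$.

If two do, write them as $\frac12-d_1$ and $\frac12-d_2$. The others contribute at most $3(d_1+d_2)^2\le6d_1^2+6d_2^2$, which proves the claim.

If exactly one does, write it as $\frac12-d$, with $0\le d<\frac16$. The others are each at most $\frac13$ and sum to at most $\frac12+d$. By convexity they contribute at most $\frac13+3(\frac16+d)^2$. The total is then at most $1-3(d-\frac16)^2$. ∎

### 4. Proof of Theorem 1

Since $x\oplus x'\le x+x'$, every solution satisfies

$$\mu_l\le c_lt\prod_{j\ne l}\mu_j .\tag{A3}$$

A nonzero solution thus has all $\mu_l>0$ and $G>0$. For such a solution Eq. (A3) is strict, because two positive points occur with positive probability.

At a solution, $\nu_lI(\Lambda_l)=\alpha G$. Hence

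$$\mathcal B(\pi)=\alpha G\Big(1-\sum_l\theta_l\Big).\tag{A4}$$

If $\mathcal B(\pi)\ge0$, Lemmas A1, A3 and A4 give $K:=\sum_l\kappa_l<1$.

Consider the curves $T^d[(1-\tau)\pi+\tau\pi^+]$, $0\le\tau\le1$. Each joins $\pi$ to $\pi^+$ and stochastically dominates $\pi$. For $d=0$, component $l$ has speed at most $4/\mu_l$, and hence at most $C\kappa_l$ for some constant $C$.

Suppose that the components of one curve have speeds at most $\delta_j$. By the product rule and the first identity in Eq. (A2), $\Lambda_l$ has speed at most $\sum_{j\ne l}\delta_j$. By Lemma A2, component $l$ of the next curve has speed at most $\epsilon_l\sum_{j\ne l}\delta_j$, with $\epsilon_l$ evaluated at $\pi$. Now

$$\epsilon_l\sum_{j\ne l}\kappa_j=\kappa_l\,\frac{K-\kappa_l}{1-\kappa_l}\le K\kappa_l .$$

After $d$ steps the speeds are therefore at most $CK^d\kappa_l$. Taking $b=0$ and integrating over $\tau$ shows that the means of $\pi_l^+$ and $\pi_l$ differ by at most $CK^d$, which tends to zero. Stochastically ordered laws with equal means coincide. ∎

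## Appendix B: Derivation of the free energy

We keep absent synapses as isolated spins and write

$$\Phi=\ln\operatorname{Av}_\sigma\prod_{a:\,A_a=1}(1+t\sigma_a),$$

where Av is the uniform average. Theorem 2 is equivalent to $\Phi/n^2\to\phi$. Expanding the product shows that $\Phi\ge0$, and that $\Phi$ increases with $t$ and with the set of active paths.

We use three standard inequalities.

- The Griffiths–Kelly–Sherman (GKS) inequalities [12]: with nonnegative couplings, $\langle\sigma_S\rangle\ge0$ and $\langle\sigma_S\sigma_{S'}\rangle\ge\langle\sigma_S\rangle\langle\sigma_{S'}\rangle$. Correlations thus increase with the couplings.
- The Harris inequality [13]: increasing functions of independent variables have nonnegative covariance.
- The Efron–Stein inequality [13]: the variance is at most half the sum of the mean squared changes caused by resampling one variable.

One switch changes $\Phi$ by $O(1)$. One $\chi_e$ changes it by at most a constant times the number of switched-on paths through $e$. Hence $\operatorname{Var}\Phi=O(n^2)$, also in external fields, and it suffices to study $\mathbb E\Phi$.

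The factor graph of synapses and active paths is locally a tree. Of the order $n^{k-1}$ paths through a synapse, only $O(n^{k-2})$ visit another specified unit. In an exploration of bounded depth, each new path therefore uses $k-1$ new units with high probability. So the neighborhoods of any fixed finite set of present synapses converge to independent trees, in which a synapse of population $l$ has Poisson$(c_l)$ further paths.

### 1. Lower bound

We give a direct version of the Bethe bound of Ref. [7], using plus boundary conditions as in Ref. [6]. On the factor graph define

$$m^0_{e\to a}=1,\qquad x^d_{a\to e}=t\prod_{e'\in a\setminus e}m^d_{e'\to a},\qquad m^{d+1}_{e\to a}=\bigoplus_{a'\ni e,\ a'\ne a}x^d_{a'\to e}.$$

These messages decrease with $d$. Fix $d$ and cut the incidences $(e,a)$ one at a time. If the current factor of $a$ is $1+t'\sigma_e\sigma_S$, replace it by

$$\frac{(1+x\sigma_e)(1+t'm\sigma_S)}{1+xm},\qquad m=m^d_{e\to a},\quad x=x^d_{a\to e}.$$

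The system remains ferromagnetic. With averages taken without this factor, the old partition function minus the new one is a positive multiple of

$$t'\langle\sigma_e\sigma_S\rangle-x\langle\sigma_e\rangle-mt'\langle\sigma_S\rangle+xm\ \ge\ (m-\langle\sigma_e\rangle)(x-t'\langle\sigma_S\rangle).$$

Suppose that the original ball of radius $2d+1$ around $a$ is a tree. Fixing all spins at distance at least $2d+1$ to $+1$ increases both averages on the right. By induction from the boundary, a spin at distance $2i+1$ then has cavity magnetization at most its message $m^{d-i}$. Earlier cuts do not spoil the induction, because they supply the smaller messages of iteration $d$. Thus $\langle\sigma_e\rangle\le m$ and $t'\langle\sigma_S\rangle\le x$, and the cut does not increase $\Phi$.

The expected number of other incidences is $o(n^2)$, and cutting one changes $\Phi$ by $O(1)$. After all cuts, the partition function is

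$$\prod_e\frac{\prod_{a\ni e}(1+x^d_{a\to e})+\prod_{a\ni e}(1-x^d_{a\to e})}2\ \prod_a\Big(1+t\prod_{e\in a}m^d_{e\to a}\Big)^{1-k}.$$

Local convergence gives $\liminf\mathbb E\Phi/n^2\ge\mathcal B(\pi^{(d)})$. Letting $d\to\infty$ and recalling $\Phi\ge0$ proves the lower bound.

### 2. Decoupling of weights that share a neuron

Insert a factor $\exp(h\sum_e\sigma_e)$ with $h\ge0$, and write $m_e=\langle\sigma_e\rangle$. The next lemma carries the use of the GKS and Harris inequalities in Ref. [8] down to the level of a single neuron. Expectations are at fixed $h$.

**Lemma B1.** *Let $S$ be a fixed set of synapses forming a forest in the network, and let $\varphi_e$ be Lipschitz functions. For $h$ uniform on $[0,n^{-1/8}]$, both*

$$\mathbb E\Big|\langle\sigma_S\rangle-\prod_{e\in S}m_e\Big|\quad\text{and}\quad\mathbb E\prod_{e\in S}\varphi_e(\chi_e,m_e)-\prod_{e\in S}\mathbb E\varphi_e(\chi_e,m_e)$$

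*tend to zero in probability.*

*Proof.* Let $e$ be a leaf edge of $S$. The covariances of $\sigma_{S\setminus e}$ with the single spins are nonnegative and sum to $\partial_h\langle\sigma_{S\setminus e}\rangle$, whose integral over $[0,1]$ is at most one. By relabeling the leaf, order $n$ of these covariances have the same expectation as the one with $\sigma_e$. That expectation therefore has integral $O(1/n)$. Removing leaves in turn proves the first claim.

For the second, let $S_j$ be the star of synapses joining a unit $j$ to one adjacent layer. Let $Y_j(h)$ be the average of $m_e$ over $S_j$, and put $\bar y(h)=\mathbb EY_j(h)$. Let $\Phi_j$ be $\Phi$ with the field raised by $\delta$ on $S_j$.

Take another unit $j'$ of the same layer, and condition on all disorder variables involving neither $j$ nor $j'$. Then $\Phi_j-\Phi_{j'}$ has mean zero by symmetry, so Efron–Stein gives $\mathbb E(\Phi_j-\Phi_{j'})^2=O(n)$. By GKS,

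$$\delta|S_j|\,Y_j(h)\le\Phi_j-\Phi,\qquad\Phi_{j'}-\Phi\le\delta|S_j|\,Y_{j'}(h+\delta).$$

Hence

$$\mathbb E\big(Y_j(h)-Y_{j'}(h)\big)_+\le\frac C{\delta\sqrt n}+\bar y(h+\delta)-\bar y(h).$$

The same bound holds for the average over the whole population and an independent copy of it. To see this, raise the field on that population in both copies and use $\operatorname{Var}\Phi=O(n^2)$. Combining the two bounds with $\delta=n^{-1/4}$ gives

$$\int_0^1\operatorname{Var}Y_j\,dh=O(n^{-1/4}).$$

Let $X$ and $\tilde Y$ be the averages of $\varphi(\chi_e,m_e)$ and $\chi_e+m_e$ over $S_j$, where $\varphi$ is 1-Lipschitz in each variable. Both $\tilde Y+X$ and $\tilde Y-X$ increase with the disorder variables. By Harris, $\operatorname{Var}X\le\operatorname{Var}\tilde Y$, and the latter tends to zero in probability over $h$.

By symmetry, the factor of a leaf edge in $\mathbb E\prod_e\varphi_e$ can be replaced by its star average, with error $O(1/n)$. It can then be replaced by its mean. Induction completes the proof. ∎

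### 3. Upper bound

We follow the cavity scheme of Aizenman, Sims and Starr [14], growing the system by restoring synapses. For $0<s<1$, replace $q_l$ by $sq_l$ and $r$ by $s^{1-k}r$. This multiplies $\nu_l$ and $\alpha$ by $s$ and leaves every $c_l$ unchanged. Differentiating the product measure gives

$$\frac1{n^2}\frac{d\,\mathbb E\Phi}{ds}=\sum_l\nu_l\,\mathbb E\Delta_l-(k-1)\alpha\,\mathbb E\big[\ln(1+t\langle\sigma_a\rangle)\,\big|\,a\text{ intact}\big]+o(1).\tag{B1}$$

Here $\Delta_l$ is the change in $\Phi$ when $\chi_e$ goes from 0 to 1, for a synapse $e$ of population $l$.

Fix $s$. Apply Lemma B1 to all finite forests and monomial test functions. A diagonal argument gives sets of fields, of relative measure tending to one, on which each of the errors tends to zero uniformly. Choose any sequence of fields from these sets. Pass to a subsequence along which the law of $m_e$, given $\chi_e=1$, converges to some $\pi_l$ in each population. By the lemma, the last expectation in Eq. (B1) tends to $G(\pi)$.

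Now condition on $\chi_e=0$, an event of probability at least $1-s$. The Gibbs measure is then independent of the switches of the paths through $e$. With high probability, the switched-on paths through $e$ form a tree in the network. Those whose other synapses are all present are asymptotically Poisson$(c_l)$ in number.

Apply Lemma B1 to this tree, including $e$, and to its subsets. The other spins on these paths are asymptotically independent under the Gibbs measure, and their magnetizations are asymptotically independent with laws $\pi_j$. Restoring $e$ therefore gives it a magnetization with limiting law $(T\pi)_l$, so $\pi=T\pi$. It also gives $\mathbb E\Delta_l\to V(\Lambda_l)$, since $|\Delta_l|$ is at most a constant times the number of paths.

Thus Eq. (B1) tends to $\mathcal B(\pi)$ along the subsequence, and $\mathcal B(\pi)\le\phi$ by Theorem 1. The average of Eq. (B1) over $h$ consequently has upper limit at most $\phi$.

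Equation (B1) is uniformly bounded on $[s_0,1]$ for each $s_0>0$. Integrate over this interval using the reverse Fatou lemma. The field changes $\Phi$ by $o(n^2)$, and $\mathbb E\Phi=O(s_0n^2)$ at $s=s_0$ in zero field. Letting $s_0\to0$ gives $\limsup\mathbb E\Phi/n^2\le\phi$ and proves Theorem 2. ∎

## Appendix C: Properties of the phases

### 1. Proof of Theorem 3

The functions $\mathbb E\Phi/n^2$ are nondecreasing and locally Lipschitz in the control parameters, uniformly in $n$. Hence so is $\phi$. The all-plus configuration gives

$$\phi\ge\alpha\ln(1+t)-\nu\ln2,\tag{C1}$$

so $r_c<\infty$. Multiplying the strict inequalities (A3) shows that every nonzero solution satisfies

$$t^k\prod_lc_l\,\Big(\prod_l\mu_l\Big)^{k-2}>1 .\tag{C2}$$

This gives $r_c>0$ and Eq. (6).

If the parameters converge to a point of $\mathcal O$, every limit point of $\pi^+$ is a solution with $\mathcal B=\phi>0$. By Theorem 1 it is the largest solution there. Thus $\pi^+$ is continuous on $\mathcal O$.

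To differentiate $\phi$, let $\|\pi-\pi'\|$ be the sum of the Wasserstein-1 distances of the components. The map $T$ is Lipschitz for this distance. Along $\pi_\tau=(1-\tau)\pi+\tau\pi'$,

$$\frac d{d\tau}\mathcal B(\pi_\tau)=\sum_l\nu_l\iint\ln(1+xm)\,\dot\Lambda_l(dx)\,(T\pi_\tau-\pi_\tau)_l(dm).$$

Both signed measures have total mass zero, and $|\partial_x\partial_m\ln(1+xm)|\le1$. Therefore

$$|\mathcal B(\pi')-\mathcal B(\pi)|\le C\|\pi'-\pi\|^2$$

whenever one endpoint is a solution, with $C$ locally uniform in the parameters.

Along a compact segment of $\mathcal O$ on which one parameter increases, $\pi^+$ is continuous and stochastically increasing. The sum of its squared increments thus tends to zero under refinement of partitions. It follows that the partial derivatives of $\phi$ are those of $\mathcal B$ with $\pi$ held fixed at $\pi^+$. They are continuous. Using $T\pi^+=\pi^+$ and $\nu_lI(\Lambda_l)=\alpha G$ gives Eq. (5).

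Let $k\ge3$. At the phase boundary, every limit point of $\pi^+$ is nonzero by Eq. (6) and has $\mathcal B=0$. Theorem 1 identifies it with the largest solution, at which the three expressions in Eq. (5) are positive. This proves (b).

Let $k=2$. By Eq. (C2), only the zero solution exists when $c_1c_2t^2\le1$. In particular $\pi^+$ tends to zero as $c_1c_2t^2\to1$.

Suppose that $c_1c_2t^2>1$, and let $y_l^d$ be the mean of $2m/(1+m)$ under $\pi_l^{(d)}$. Since $2tm/(1+tm)\ge2tm/(1+m)$,

$$y_1^{d+1}\ge1-e^{-c_1ty_2^d},\qquad y_2^{d+1}\ge1-e^{-c_2ty_1^d}.$$

For small $\delta>0$, induction gives $y_l^d\ge\delta\sqrt{c_l}$ for all $d$. So $\pi^+$ is nonzero. Equation (A4) and $\theta_l<1/2$ then give $\mathcal B(\pi^+)>0$, proving (a). ∎

### 2. Proof of Theorem 4

By GKS, $\mathbb E\Phi$ is convex in $r$, and

$$n^{-2}r\,\partial_r\mathbb E\Phi=\alpha\,\mathbb E\big[\ln(1+t\langle\sigma_a\rangle)\,\big|\,a\text{ intact}\big]+o(1).\tag{C3}$$

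This converges to $r\,\partial_r\phi$ for $r\ne r_c$, also in any field $h\le n^{-1/8}$.

If $r<r_c$, then $\langle\sigma_a\rangle\to0$ in probability for an intact path, in any such field. By Lemma B1, a suitable choice of fields also gives $\langle\sigma_a\sigma_{a'}\rangle\to0$ for intact paths sharing no unit. By GKS the same holds at $h=0$. Thus $\mathbb E\langle R^2\rangle\to0$.

Let $r>r_c$ and $h=0$, and put $m_e^d=\bigoplus_{a\ni e}x^{d-1}_{a\to e}$. For any fixed set $S$ of present synapses, plus boundary conditions and local convergence give, with high probability,

$$\langle\sigma_S\rangle\le\prod_{e\in S}m_e^d .\tag{C4}$$

The factors are asymptotically independent with laws $\pi_l^{(d)}$.

By Eqs. (5) and (C3), $\mathbb E\ln(1+t\langle\sigma_a\rangle)\to G(\pi^+)$ for an intact path. So for $S=a$, the difference between the two sides of Eq. (C4) tends to zero in mean as $n\to\infty$ and then $d\to\infty$. Since $\langle\sigma_a\sigma_{a'}\rangle\ge\langle\sigma_a\rangle\langle\sigma_{a'}\rangle$, the same is true for the union of two paths sharing no unit. Computing first and second moments now gives

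$$R\to\prod_l\int m^2\,d\pi_l^+,\qquad\bar\sigma:=\frac1{\prod_ln_l\prod_lq_l}\sum_{a\ \rm intact}\sigma_a\to\prod_l\mu_l .$$

Let $X_l$ be the matrix with entries $\chi_e\sigma_e/(q_l\sqrt{n_{l-1}n_l})$. Apart from normalization, it differs from $\mathbf W^l$ only by signs of rows and columns. The quantity $\bar\sigma$ is a matrix element of $X_k\cdots X_1$ between unit vectors. Hence $\prod_l\|X_l\|_{\rm op}\ge\prod_l\mu_l-o(1)$ in probability.

The sum of the fourth powers of the singular values is $Q_l=\operatorname{tr}[(X_lX_l^{\mathsf T})^2]$. In the expansion of $Q_l^j$, all but a fraction $O(1/n)$ of the terms are products over $j$ disjoint four-cycles. Equation (C4) gives $\limsup\mathbb E\langle Q_l^j\rangle\le\mu_l^{4j}$ for every $j$. By Markov's inequality, $Q_l\le\mu_l^4+o(1)$ in probability.

The two bounds force the largest singular value of each $X_l$ to tend to $\mu_l$ and the second to tend to zero. ∎

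### 3. Proof of Corollary 5

The lower bound follows from Eq. (C1) and $\phi\ge0$. For the upper bound we may assume $\phi>0$. Then

$$\phi=\alpha G-\sum_l\nu_l\,[I(\Lambda_l)-V(\Lambda_l)],\qquad G\le\ln(1+t).$$

Equation (2) gives $V=\int\ln(1+x)\,d\Lambda-\mathbb E\ln(1+m)$, and so

$$I-V=\ln2-\mathbb E\ln(1+z)-\int\mathbb E\ln\frac{1+z}{1+zw}\,d\Lambda\ \ge\ \ln2-(1+\lambda_1)e^{-\lambda_1}.$$

By Eq. (A1) and Lemma A1,

$$(1+\lambda_1)e^{-\lambda_1}\le\frac3{\lambda_1+2}\le3\theta .$$

Since $\sum_l\theta_l\le1$, the first claim follows. If all $\nu_l$ are equal, symmetry gives $\theta_l\le1/k$. Then $\lambda_1\ge k-2$, and $(1+\lambda_1)e^{-\lambda_1}\le(k-1)e^{2-k}$. ∎

## References

[1] A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, and Y. LeCun, *The loss surfaces of multilayer networks*, arXiv:1412.0233.

[2] H. Huang and A. Goudarzi, *Random active path model of deep neural networks with diluted binary synapses*, arXiv:1705.00850.

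[3] G. Son, F. Battiston, D.-S. Lee, and K.-I. Goh, *Competing heterogeneities shape ordering via higher-order interactions*, arXiv:2605.30948.

[4] S. Franz, M. Mézard, F. Ricci-Tersenghi, M. Weigt, and R. Zecchina, *A ferromagnet with a glass transition*, Europhys. Lett. **55**, 465 (2001).

[5] R. Lyons, *The Ising model and percolation on trees and tree-like graphs*, Commun. Math. Phys. **125**, 337 (1989).

[6] A. Dembo and A. Montanari, *Ising models on locally tree-like graphs*, Ann. Appl. Probab. **20**, 565 (2010).

[7] N. Ruozzi, *Beyond log-supermodularity: lower bounds and the Bethe partition function*, arXiv:1309.6859.

[8] J. Barbier, C. L. Chan, and N. Macris, *Concentration of multi-overlaps for random ferromagnetic spin models*, arXiv:1901.06521.

[9] L. Ziyin and M. Ueda, *Exact phase transitions in deep learning*, arXiv:2205.12510.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

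[11] A. C. Thompson, *On certain contraction mappings in a partially ordered vector space*, Proc. Amer. Math. Soc. **14**, 438 (1963).

[12] D. G. Kelly and S. Sherman, *General Griffiths' inequalities on correlations in Ising ferromagnets*, J. Math. Phys. **9**, 466 (1968).

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[14] M. Aizenman, R. Sims, and S. L. Starr, *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B **68**, 214403 (2003).
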